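\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\card}{card}

\title{Evolutionary games on the lattice: \\ short proofs of the phase transition in the intra payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"oppl, Lanchier and Mercer introduced a two-type contact process on $\Z^d$ in which a natural birth rate $\lambda$ is modified by a payoff matrix $A=(a_{ij})$, and proved a phase transition in the intra payoff $a_{11}$. We give short, direct proofs of the three theorems that describe this transition, for translation-invariant initial laws under which the winning type is almost surely present. Let $\lambda_c$ be the critical value of the contact process. For $\lambda>\lambda_c$ and $a_{22}\geq0$, a Lyapunov function shows that type~2 wins when $a_{11}$ is below an explicit threshold. For every $\lambda>0$, a count of independent blocks shows that type~1 wins when $a_{11}$ is large. For $\lambda>\lambda_c$, the law of large numbers shows that type~1 wins whenever $a_{11},a_{12}\geq0\geq a_{21},a_{22}$ and $A\neq0$. This last statement extends the original one, which required $a_{11}>0$, and contains a conjecture of the same authors.
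\end{abstract}

\section{Introduction}

Evolutionary game theory, which goes back to Maynard Smith and Price~\cite{MP}, treats the payoff earned by a strategy as its reproductive success. On a lattice, following Nowak and May~\cite{NM}, each player collects its payoff from its neighbors. Most of the resulting particle systems keep every site occupied and are relatives of the voter model; see~\cite{D14} for weak selection and~\cite{L15} for strong selection. Empty sites appear when the underlying model is the multitype contact process of Neuhauser~\cite{N}. This route was taken by Lanchier~\cite{L18} for cooperators and defectors, and by K\"oppl, Lanchier and Mercer~\cite{KLM} for general two-strategy games.

The main result of~\cite{KLM}, stated there as Theorems~1--3, is a phase transition in the payoff that a type~1 player receives from its own kind. The original proofs rest on three substantial inputs: a block construction and perturbation argument from the companion paper~\cite{KLM1}, two results on dependent oriented percolation~\cite{D92,D95}, and an adaptation of the proof of Neuhauser's exclusion theorem~\cite{N}. The proofs below need none of these. Apart from elementary probability, they use only the textbook properties of the one-type contact process listed in Section~\ref{sec:graph}, and the proof of Theorem~\ref{th:large} does not even use those.

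\section{Model description and main results}

The state at time $t$ is $\xi_t:\Z^d\to\{0,1,2\}$, where $0$ means empty and $d\geq1$ is arbitrary. Let $f_j(x)$ be the fraction of the $2d$ neighbors of $x$ that are of type $j$. A type $i$ player at $x$ has fitness
$$\Phi(x)=\lambda\exp\big(a_{i1}f_1(x)+a_{i2}f_2(x)\big).$$
It dies at rate one, and places a type $i$ offspring on each empty neighbor at rate $\Phi(x)/2d$. With one type and $A=0$, this is the contact process, whose critical value is $\lambda_c\geq1$.

We say that \emph{the 1s win} if
$$\liminf_{t\to\infty}P(\xi_t(0)=1)>0\qquad\text{and}\qquad\lim_{t\to\infty}P(\xi_t(0)=2)=0$$
for every translation-invariant initial law under which there is almost surely at least one~1. This covers every product or ergodic law with a positive density of 1s. Winning for the 2s is defined symmetrically. The theorems are numbered as in~\cite{KLM}.

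\begin{theorem}\label{th:small}
Let $\lambda>\lambda_c$ and $a_{22}\geq0$. The 2s win whenever $a_{11}<-4d\,(\ln\lambda+\max(a_{12},0))$.
\end{theorem}

The threshold in~\cite{KLM} is not explicit. Call a 1 \emph{isolated} if it has no type~1 neighbor. We count the 1s, giving weight one to those that are isolated and weight slightly above one-half to the others. This count decays exponentially, which replaces the block construction and perturbation argument of~\cite{KLM1}. Survival of the 2s then follows from an idea sketched in~\cite{KLM} and also used in~\cite{LMY}: a growing cluster of 2s may never meet a~1.

\begin{theorem}\label{th:large}
Fix $\lambda>0$ and $a_{12},a_{21},a_{22}\in\R$. The 1s win for all sufficiently large $a_{11}$.
\end{theorem}

As in~\cite{KLM}, the mechanism is that a small group of 1s refills vacancies almost at once. We implement it on disjoint blocks, which are independent, so no comparison theorem is needed. Extinction of the 2s is usually derived from the lack of percolation of dry sites~\cite{D92,L13}. Here it comes from a union bound over the positions of the ancestor of a~2 at times spaced $T$ apart. Each step offers polynomially many choices in $T$, at a cost exponentially small in $T$.

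\begin{theorem}\label{th:sign}
Let $\lambda>\lambda_c$ and $a_{11},a_{12}\geq0\geq a_{21},a_{22}$. If $A\neq0$, the 1s win.
\end{theorem}

The case $a_{11}>0$ is Theorem~3 of~\cite{KLM}. After exchanging the types, the case $a_{22}<0$ is the conjecture that follows that theorem. The original proof passes through three couplings and then appeals to Neuhauser's analysis of the ancestor hierarchy. We work with the process itself and count the ancestors that, if of type~1, force a given site to be of type~1. Such ancestors can be found at every speed in an interval, so their number tends to infinity, and one of them is likely to be a~1.

Three ingredients of this argument have earlier sources. The renewal points are Neuhauser's~\cite{N}; see also~\cite{MV}. Steering an ancestral path with arrows that only one type can use is an idea of~\cite{DN,MBV}. Producing such arrows from a local pattern of births and deaths is an idea of~\cite{KLM}. The saving is that our paths need not reach any target, but only separate from one another.

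The fourth theorem of~\cite{KLM} is a separate statement about a single interface in one dimension, and we do not reprove it. The next section sets up common tools, after which the three proofs can be read independently.

\section{Graphical representation}\label{sec:graph}

We use Harris' construction~\cite{H78}, with time running over all of $\R$. Let $a=\max|a_{ij}|$. Each site carries crosses at the times of a rate one Poisson process. Each oriented edge carries arrows whose (time, label) pairs form a Poisson process of intensity $1/2d$ on $\R\times(0,\lambda e^a]$. All these processes are independent. A cross empties its site. A player at the tail of an arrow gives birth onto the head if the head is empty and the label does not exceed the player's fitness.

A \emph{$u$-arrow} is an arrow with label at most $u$. The $\lambda e^{-a}$-arrows can be used by every player, and we call them \emph{plain}. The \emph{marks} of a space-time region are the crosses in it and the arrows pointing at it. Disjoint regions have independent marks. By a first moment bound,
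\begin{equation}\label{eq:chain}
P(\text{a chain of $k$ successive $u$-arrows leaves $x$ during $[0,t]$})\leq\frac{(ut)^k}{k!}\leq\Big(\frac{eut}{k}\Big)^k,
\end{equation}
and the same holds for chains that end at $x$.

The crosses and the $\lambda$-arrows generate the contact process, whether read forward or backward in time. Let $\zeta_t$ be this process started from $\{0\}$, and let $\tau$ be its extinction time. For $\lambda>\lambda_c$, there are constants $C,c>0$ such that
\begin{equation}\label{eq:cp}
\rho=P(\tau=\infty)>0,\qquad\lim_{t\to\infty}P(0\in\zeta_t)=\rho^2,\qquad P(t<\tau<\infty)\leq Ce^{-ct}.
\end{equation}
These facts follow from~\cite{BG}; see~\cite[Part~I, Theorems~2.27 and~2.30]{Lig}. Also, by the Harris--FKG inequality, the processes started from two given sites both survive with probability at least $\rho^2$.

The next lemma is a version of a classical argument of Harris~\cite{H76}. Let $e_1$ be the first unit vector, and let $I=\{0,e_1,2e_1,3e_1\}$.

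\begin{lemma}\label{lem:hit}
Fix $T>0$ and a translation-invariant initial law with almost surely at least one~1. As $\card\Lambda\to\infty$, uniformly in the finite set $\Lambda\subset\Z^d$ and in $s\in[1,1+T]$,
$$P(\xi_s\equiv1\text{ on }x+I\text{ for some }x\in\Lambda)\to1.$$
\end{lemma}

\begin{proof}
For $L\geq3$, let $q_L$ be the probability that $[-L,L]^d$ initially contains no~1, so that $q_L\to0$. If $\Lambda$ is large enough, it contains $n$ sites $x$ whose boxes $x+[-L,L]^d$ are disjoint. By Markov's inequality, at least half of these boxes initially contain a~1, except with probability at most $2q_L$.

Given $\xi_0$, choose a~1 in each such box. Independently for each box, and with probability at least some $p=p(L,T)>0$, the marks of the box during $[0,1+T]$ all occur before time one and consist of a cross at every other site, followed by plain arrows along a spanning tree rooted at the chosen player. The box is then filled with 1s at time $s$. Hence the event in the lemma fails with probability at most $2q_L+(1-p)^{n/2}$. Let $n\to\infty$, then $L\to\infty$.
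\end{proof}

By independence, the lemma also applies to random sets $\Lambda$ determined by the marks after time~$s$.

\section{Proof of Theorem~\ref{th:small}}

We first show that the 1s disappear exponentially fast, and then that the 2s can avoid them. Put
$$b=\lambda e^{\max(a_{12},0)}>1\qquad\text{and}\qquad\gamma=b\,e^{a_{11}/2d}.$$
An isolated 1 has fitness at most $b$, and any other 1 has fitness at most $\gamma$. The assumption on $a_{11}$ says that $\gamma<1/b$.

\begin{lemma}\label{lem:decay}
There are $C,c>0$ such that $P(\xi_t(z)=1)\leq Ce^{-ct}$ for all $z$, $t$ and $\xi_0$. The same bound holds if $\xi_0(0)=2$ and the crosses at the origin are removed during any interval $[0,s]$.
\end{lemma}

\begin{proof}
Choose $\alpha\in(1/2,1)$ with $\gamma<2\alpha-1<1/b$. Let $w(x)=1$ if $x$ holds an isolated~1, $w(x)=\alpha$ if it holds any other~1, and $w(x)=0$ otherwise. For $r>1$, set
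$$V=\sum_x r^{-\|x-z\|_1}\,w(x).$$
When an isolated 1 gives birth, its weight drops to $\alpha$. Every newborn 1 has weight $\alpha$ and can only lower the weights of its other neighbors. A non-isolated 1 becomes isolated at rate at most one. Including its own death, a~1 at $x$ thus contributes to the drift of $V$ at most $r^{-\|x-z\|_1}$ times
$$-1+b\,(\alpha-1+r\alpha)\quad\text{if it is isolated},\qquad-\alpha+(1-\alpha)+\gamma r\alpha\quad\text{otherwise}.$$
Both numbers are negative at $r=1$, so both are at most $-c<0$ for some $r>1$. The drift of $V$ is then at most $-cV$, which gives
$$\alpha\,P(\xi_t(z)=1)\leq EV(\xi_t)\leq e^{-ct}\sum_xr^{-\|x\|_1}.$$
The death rate of the 2s played no role, so the second claim holds too.
\end{proof}

It remains to show that the 2s survive. For an integer $s\geq1$, let $H$ be the event that $\xi_0(0)=2$ and that the origin has no cross during $[0,s]$. Then $P(H)>0$. Let $(\zeta_t)_{t\geq s}$ be the contact process started from the origin at time $s$, and let
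$$\Gamma=\bigcup_{n\geq s}\,[-n^2,n^2]^d\times[n,n+1].$$
A 1 present at some time in $[n,n+1]$ is still there at time $n+1$ with probability at least $1/e$. By Lemma~\ref{lem:decay} and~\eqref{eq:chain}, the conditional probability given $H$ that $\Gamma$ contains a~1, or that a site of $\zeta$ ever has a neighbor outside $\Gamma$, is therefore at most
$$\delta_s=\sum_{n\geq s}\Big((2n^2+1)^d\,Ce^{1-cn}+(e\lambda/n)^{n^2}\Big),$$
which tends to zero as $s\to\infty$. If neither happens, every site of $\zeta_t$ holds a~2 for all $t\geq s$. Indeed, since $a_{22}\geq0$, a~2 with no type~1 neighbor can use every $\lambda$-arrow. As $\zeta$ is independent of $H$, it follows from~\eqref{eq:cp} that
$$\liminf_{t\to\infty}P(\xi_t(0)=2)\geq P(H)\,(\rho^2-\delta_s),$$
which is positive for $s$ large. This proves Theorem~\ref{th:small}.

\section{Proof of Theorem~\ref{th:large}}

To find the state of the origin at time $t$, we tile the past like a brick wall. Take $a_{11}\geq0$ and put
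$$M=\lambda e^{\max(0,a_{21},a_{22})}\qquad\text{and}\qquad\beta=\lambda e^{a_{11}/2d-|a_{12}|}.$$
The 2s can only use $M$-arrows, while a non-isolated 1 can use every $\beta$-arrow. For $T\geq1$, a \emph{brick} of level $n\geq0$ is a set
$$\{x,x+e_1,\dots,x+7e_1\}\times(t-(n+1)T,\,t-nT]\qquad\text{with }x\cdot e_1\equiv4n\pmod 8.$$
The bricks are disjoint, those of a given level cover $\Z^d$, and each four-site half of a brick rests on a brick of the next level. A brick is \emph{full} if its eight sites hold 1s at its final time. It is \emph{open} if
\begin{itemize}
\item[(a)] each of its sites has a cross in each quarter of its time interval, and
\item[(b)] after each of its crosses, at $y$ say, a $\beta$-arrow reaches $y$ from each neighbor of $y$ in the brick before the next cross in the brick, the next $M$-arrow pointing at $y$, and the final time.
\end{itemize}
Otherwise it is \emph{closed}. Bricks are open independently of one another. Condition~(a) fails with probability at most $32e^{-T/4}$. For fixed $T$, the probability of~(b) tends to one as $a_{11}\to\infty$, because the arrows with labels in $(M,\beta]$ are independent of the crosses and the $M$-arrows, and their rate tends to infinity. Thus, for all large $a_{11}$,
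\begin{equation}\label{eq:ep}
P(\text{a given brick is closed})\leq\ep=33e^{-T/4}.
\end{equation}
We first fix $T$ so large that
\begin{equation}\label{eq:T}
27\sqrt\ep\;e^{3M}(3T)^d<1,
\end{equation}
and then take any $a_{11}$ large enough for~\eqref{eq:ep}.

\begin{lemma}\label{lem:fill}
An open brick is full if one of its halves is occupied by 1s at its initial time.
\end{lemma}

\begin{proof}
Suppose that 1s occupy an interval $J$ of at least four sites of the brick, and that a cross occurs at a site $y$ of the brick in $J$ or adjacent to $J$. On one side of $y$, the two nearest sites hold 1s. By~(b), site $y$ receives a~1 before the next cross in the brick and before the final time. So $J$ is always repaired, and it absorbs every adjacent site of the brick that is hit by a cross. By~(a), it gains a site for each quarter until it has all eight.
\end{proof}

The \emph{depth} $h(B)\in\{0,1,\dots,\infty\}$ of a brick $B$ is the supremum of the lengths of the sequences of open bricks that start with $B$ and in which each brick rests on the next.

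\begin{lemma}\label{lem:deep}
For a brick $B$ of fixed level and position, $P(h(B)=\infty,\ B\text{ is not full})\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $W_n$ be the set of level $n$ bricks that belong to such sequences. The law of $(\card W_n)_n$ does not depend on $t$. If $0<\card W_n\leq K$, then $W_{n+1}$ is empty with conditional probability at least $P(B\text{ is closed})^{2K}>0$. Hence $\card W_n\to\infty$ almost surely on $\{h(B)=\infty\}$.

Now take the level $n$ whose initial time $s$ lies in $[1,1+T)$. The set $W_n$ is determined by the marks after time $s$. By Lemma~\ref{lem:hit}, outside an event of vanishing probability, $h(B)=\infty$ implies that some brick of $W_n$ has a half occupied by 1s at time $s$. Lemma~\ref{lem:fill} carries these 1s up to $B$.
\end{proof}

\begin{lemma}\label{lem:shallow}
If $B_1,\dots,B_N$ are bricks of consecutive increasing levels, then
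$$P(h(B_i)<\infty\text{ for all }i)\leq(27\sqrt\ep)^N.$$
\end{lemma}

\begin{proof}
We combine two standard devices, a contour count and a restart argument (see~\cite{D84}, and~\cite{BB} for related space-time bounds). Put $q=9\sqrt\ep$, so that $q<1/4$ by~\eqref{eq:T}. We claim that
\begin{equation}\label{eq:contour}
P(h(B_1)=k)\leq2q^{k+1}\qquad\text{for all }0\leq k<\infty.
\end{equation}
This is clear for $k=0$. For $k\geq1$, index $B_1$ and the bricks under it by $\N^2$, so that $B_1=(0,0)$ and $(i,j)$ rests on $(i+1,j)$ and $(i,j+1)$. Center a unit square at each index reached from $(0,0)$ by a sequence of open bricks. If $h(B_1)=k$, the outer boundary of the union of these squares is a circuit through $(-1/2,-1/2)$ of length $m\geq2k+2$. Half of its edges are right or top sides of these squares. Across each such edge lies a closed brick, and no brick is counted more than twice. There are at most $3^m$ circuits of length $m$, so
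$$P(h(B_1)=k)\leq\sum_{m\geq2k+2}3^m\ep^{m/4}=\sum_{m\geq2k+2}q^{m/2}\leq2q^{k+1}.$$

The event $\{h(B_1)=k\}$ involves only the first $k+1$ levels, counted from that of $B_1$. It is therefore independent of the depths of $B_{k+2},\dots,B_N$. By~\eqref{eq:contour} and induction on $N$, the bound $(3q)^N$ being trivial for $N\leq0$, the probability in the lemma is at most
$$\sum_{k\geq0}2q^{k+1}(3q)^{N-k-1}=(3q)^N.\qedhere$$
\end{proof}

Applied to the level zero brick that contains the origin, Lemmas~\ref{lem:deep} and~\ref{lem:shallow} give
$$\liminf_{t\to\infty}P(\xi_t(0)=1)\geq1-27\sqrt\ep>0.$$
Turning to the 2s, fix $N$ and suppose that $\xi_t(0)=2$, where $t>NT$. Let $x_n$ be the position of the ancestor of this player at time $t-nT$. For $n=1,\dots,N$, the level $n$ brick that contains $x_n$ is not full. The line of descent uses only $M$-arrows. So by~\eqref{eq:chain}, outside an event of probability at most $(e/3)^{3MNT}$,
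$$\sum_{n=1}^N\|x_n-x_{n-1}\|_1\leq3MNT.$$
The number of sequences with $x_0=0$ that satisfy this inequality is at most
$$e^{3MN}\Big(\sum_{z\in\Z^d}e^{-\|z\|_1/T}\Big)^N\leq\big(e^{3M}(3T)^d\big)^N.$$
These sequences involve finitely many bricks, so Lemmas~\ref{lem:deep} and~\ref{lem:shallow} yield
$$\limsup_{t\to\infty}P(\xi_t(0)=2)\leq(e/3)^{3MNT}+\big(27\sqrt\ep\;e^{3M}(3T)^d\big)^N.$$
By~\eqref{eq:T}, the right-hand side vanishes as $N\to\infty$. This proves Theorem~\ref{th:large}.

\section{Proof of Theorem~\ref{th:sign}}

Under the sign conditions, the 1s can use every $\lambda$-arrow, and the 2s can use no other arrows. In this section we take the process left-continuous, so that $\xi_t$ is a function of $\xi_{t-s}$ and the marks in $[t-s,t)$. This changes nothing at fixed times.

Let $D_s(x,t)$ be the set of sites $y$ such that a path leads from $(y,t-s)$ to $(x,t)$, moving forward in time, avoiding crosses, and jumping along $\lambda$-arrows. As a function of $s$, this \emph{dual} is a contact process started from $\{x\}$. Denote its extinction time by $\tau(x,t)$.

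Call $y\in D_s(x,t)$ \emph{decisive} if every configuration at time $t-s$ with a~1 at $y$ leads to a~1 at $(x,t)$. The set $Z_s(x,t)$ of decisive sites is determined by the marks in $[t-s,t)$, and
\begin{equation}\label{eq:trans}
y\in Z_s(x,t)\quad\Longrightarrow\quad Z_r(y,t-s)\subset Z_{s+r}(x,t).
\end{equation}
We omit $(x,t)$ when it equals $(0,0)$, and write $P^*=P(\,\cdot\mid\tau=\infty)$. The goal is to show that $\card Z_s\to\infty$ under $P^*$. One decisive site is provided by the first ancestor of~\cite{N}, in the form used in~\cite[Section~2.2]{MBV}.

\begin{lemma}\label{lem:first}
If $D_s(x,t)\neq\varnothing$, one can select a site $F_s(x,t)\in Z_s(x,t)$ from the marks in $[t-s,t)$, by a rule that commutes with translations and with the reflection $x\mapsto-x$.
\end{lemma}

\begin{proof}
Start a contact process at time $t-s$ with every site occupied, ignoring births onto occupied sites. It contains all the 2s at all later times, and it occupies $(x,t)$. Follow the line of descent of the particle at $(x,t)$ back to time $t-s$, and let $F_s(x,t)$ be the site reached. This line meets no cross. Each of its jumps is along a $\lambda$-arrow onto a site that is vacant in the contact process, and hence holds no~2. So a~1 at the start of the line is passed along all of it.
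\end{proof}

We set $F_s=0$ when $D_s=\varnothing$. The next lemma is the only place where $A\neq0$ is used.

\begin{lemma}\label{lem:fork}
For all $\ell\geq4$, the event $G=\{D_1=Z_1=\{-\ell e_1,\ell e_1\}\}$ has positive probability.
\end{lemma}

\begin{proof}
If $a_{11}>a_{22}$, let $(j,a^+,a^-)=(2,a_{11},a_{22})$. Otherwise $a_{12}>a_{21}$, and we let $(j,a^+,a^-)=(1,a_{12},a_{21})$. Write $i$ for the site $ie_1$. With positive probability, the marks of the segment $\{-\ell,\dots,\ell\}$ during $[-1,0)$ are exactly the following, in this order:
\begin{enumerate}
\item a cross at every site other than $\pm\ell$;
\item plain arrows $-\ell\to\cdots\to j$ and $\ell\to\cdots\to j+1$;
\item a cross at $0$, then an arrow $1\to0$ with label strictly between $\lambda e^{a^-/2d}$ and $\lambda e^{a^+/2d}$;
\item crosses at $1,\dots,j$, then plain arrows $j+1\to\cdots\to0$;
\item a plain arrow $-1\to0$.
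\end{enumerate}
Then $D_1=\{-\ell,\ell\}$. After step~2, the sites up to $j$ are in the initial state of $-\ell$, and the others are in the initial state of $\ell$. Suppose that one endpoint holds a~1.
\begin{itemize}
\item If the other endpoint does not hold a~2, the segment contains no~2 after step~1, and steps~4 and~5 ensure that the origin holds a~1.
\item If $-\ell$ holds a~1 and $\ell$ holds a~2, then at step~3 the~1 at site $1$ has fitness at least $\lambda e^{a^+/2d}$, because of its neighbor at site $2$. It takes the origin and keeps it.
\item If $-\ell$ holds a~2 and $\ell$ holds a~1, then at step~3 the~2 at site $1$ has fitness at most $\lambda e^{a^-/2d}$, for the same reason. The origin stays empty and receives a~1 at step~4.
\end{itemize}
So both endpoints are decisive.
\end{proof}

On $G$ we are free to follow either endpoint. Choosing with a biased coin gives an adjustable drift.

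\begin{lemma}\label{lem:speed}
There is $v>0$ with the following property. For each $\theta\in[-1,1]$, $P^*$-almost surely, there are sites $z_s\in Z_s$ such that $(z_s\cdot e_1)/s\to\theta v$ as $s\to\infty$.
\end{lemma}

\begin{proof}
\emph{Renewal.} Let $\sigma=\pm1$ be an independent sign with mean $\theta$. Put $S_1=1$, and let $Y_1=\sigma\ell e_1$ on $G$ and $Y_1=F_1$ otherwise. As long as the times are finite, define
$$S_{k+1}=S_k+\tau(Y_k,-S_k)\qquad\text{and}\qquad Y_{k+1}=F_{S_{k+1}}.$$
Let $(Y,S)$ be the first pair $(Y_k,S_k)$ for which $\tau(Y_k,-S_k)=\infty$.

When the marks are read backward in time, the $S_k$ are stopping times, so each trial uses fresh marks and succeeds with probability $\rho$. This has two consequences under $P$. First, $S-1$ is a geometric sum of independent copies of $\tau$ conditioned to be finite. It is independent of $(G,\sigma)$, its law does not depend on $\ell$, and it has an exponential tail by~\eqref{eq:cp}. Second, the marks before time $-S$, seen from $(Y,-S)$, have law $P^*$ and are independent of $\sigma$, $Y$, $S$ and the marks in $[-S,0)$.

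If $D_S\neq\varnothing$, then $Y\in Z_S\subset D_S$, and the dual of $(Y,-S)$ survives. Hence $\{\tau=\infty\}=\{D_S\neq\varnothing\}$. This event is determined by $S$ and the marks in $[-S,0)$, so the second consequence also holds under $P^*$.

Let $R_s$ be the largest distance from its starting point that the dual reaches by time $s$. By~\eqref{eq:chain}, $E(R_n^2)\leq Cn^2$ for $n\geq1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:radius}
E(R_S)\leq\sum_{n\geq1}\big(Cn^2\,P(S>n-1)\big)^{1/2}=C_0<\infty,
\end{equation}
where $C_0$ does not depend on $\ell$.

\emph{Drift.} Reflecting the marks and changing the sign of $\sigma$ preserves $G$, $S$ and $\tau$, and turns $Y$ into $-Y$. Outside $G$, the sign plays no role. Therefore $E^*(S)$ does not depend on $\theta$, and
$$E^*(Y\cdot e_1)=\theta\,P(G)\,m/\rho,\qquad\text{where}\quad m=E(Y\cdot e_1;\,\tau=\infty\mid G,\,\sigma=1).$$
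Condition on $G$ and $\sigma=1$, and let $U_\pm$ be the event that the dual of $(\pm\ell e_1,-1)$ survives, so that $\{\tau=\infty\}=U_+\cup U_-$. On $U_+$ we have $Y=\ell e_1$. On $U_-\setminus U_+$, the site $Y$ belongs to the dual of $(-\ell e_1,-1)$, whose radius also satisfies~\eqref{eq:radius}. It follows that
$$m\geq\ell\,P(U_+)-\ell\,P(U_-\setminus U_+)-C_0=\ell\,P(U_+\cap U_-)-C_0\geq\ell\rho^2-C_0.$$
Fix $\ell\geq4$ with $\ell\rho^2>C_0$. Then $E^*(Y\cdot e_1)=\theta v\,E^*(S)$ for some $v>0$ that does not depend on $\theta$.

\emph{Iteration.} Under $P^*$, repeat the construction from $(Y,-S)$ with a new sign, and so on. This yields independent copies $(Y^i,S^i,R^i)$ of the integrable triple $(Y,S,R_S)$. Let
$$X_n=Y^1+\dots+Y^n\qquad\text{and}\qquad T_n=S^1+\dots+S^n.$$
By~\eqref{eq:trans}, $X_n\in Z_{T_n}$, and by construction the dual of $(X_n,-T_n)$ survives. For $T_n\leq s<T_{n+1}$, the site $z_s=F_{s-T_n}(X_n,-T_n)$ thus belongs to $Z_s$ and lies within distance $R^{n+1}$ of $X_n$. The strong law of large numbers gives $X_n/n\to E^*(Y)$, $T_n/n\to E^*(S)$ and $R^{n+1}/n\to0$, and the lemma follows.
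\end{proof}

Sites with different speeds are eventually distinct. Applying Lemma~\ref{lem:speed} to every rational $\theta\in[-1,1]$, we obtain $\card Z_s\to\infty$ almost surely on $\{\tau=\infty\}$. So, for every $K$,
$$P(D_t\neq\varnothing,\ \card Z_t<K)\to0\qquad\text{as }t\to\infty.$$
By translation invariance, the same holds for $D_t(0,t+1)$ and $Z_t(0,t+1)$, which are independent of $\xi_1$. Lemma~\ref{lem:hit} now gives
$$P\big(D_t(0,t+1)\neq\varnothing,\ \xi_{t+1}(0)\neq1\big)\leq P\big(D_t(0,t+1)\neq\varnothing,\ \xi_1\text{ has no 1 on }Z_t(0,t+1)\big)\to0.$$
The event $\{D_t(0,t+1)\neq\varnothing\}$ has probability at least $\rho$, and it contains $\{\xi_{t+1}(0)=2\}$. Hence
$$\liminf_{t\to\infty}P(\xi_t(0)=1)\geq\rho\qquad\text{and}\qquad\lim_{t\to\infty}P(\xi_t(0)=2)=0,$$
which proves Theorem~\ref{th:sign}.

\end{document}
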